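\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dg}{\mathrm{diag}}
\newcommand{\fl}{\mathrm{full}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Much Pointwise Flatness Does Sharpness-Aware\\ Black-Box Optimization Certify?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharpness-aware black-box optimization (SABO) scores a Gaussian search distribution by the largest expected loss among Gaussians within KL divergence $\rho^2$ of it. Its adversary moves before a model is sampled, whereas the adversary of sharpness-aware minimization (SAM) sees the model. We ask for the largest $r$ such that, for every convex loss on $\R^d$, the SABO objective bounds the expected SAM loss of radius $r$ at a sampled model. We determine this radius, with its leading constant, uniformly over all $\rho\ge1$. For $\sqrt{\log d}\ll\rho\ll\sqrt d$ it is $(\sqrt2+o(1))\rho^2/\sqrt d$ standard deviations, far below the radius $\sqrt2\rho$ that holds at the mean. In this range, full covariance matrices multiply it by $(1+o(1))\sqrt{\log(d/\rho^2)}$. Randomizing the KL radius, at the same average budget, raises it to $(2\cdot3^{-3/4}+o(1))\rho^{3/2}d^{-1/4}$. A two-point distribution of radii attains this value, and full covariances then give no further gain to leading order. The KL radius needed to certify one standard deviation thus has order $d^{1/4}$, $(d/\log d)^{1/4}$ and $d^{1/6}$ in the three settings.
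\end{abstract}

\section{Introduction}

Many black-box optimizers replace a loss $F:\R^d\to\R$ by its mean under a Gaussian search distribution $p_\theta=\cN(\mu,\Sigma)$, which can be optimized from function values \cite{wierstra}. To favor flat solutions, Ye et al.~\cite{ye} proposed sharpness-aware black-box optimization (SABO), based on the problem
\begin{equation}\label{eq:outside}
\min_\theta\ \max_{q:\ \KL(q\|p_\theta)\le\rho^2}\ \E_{x\sim q}F(x),
\end{equation}
where $p_\theta$ and $q$ are Gaussians with diagonal covariance. The model for this objective is sharpness-aware minimization (SAM) \cite{foret}, which takes the largest loss in a ball around a point. Applied to the points that $p_\theta$ produces, SAM gives
\begin{equation}\label{eq:inside}
\E_{x\sim p_\theta}\ \max_{\|y\|\le r}F(x+\Sigma^{1/2}y).
\end{equation}
Quantities of this form appear in generalization bounds for sampled models and serve as training objectives when gradients are available \cite{nguyen}.

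The two objectives differ in who moves first. The adversary in \eqref{eq:outside} chooses one Gaussian for all samples, which is what makes the objective convenient in the black-box setting. The adversary in \eqref{eq:inside} chooses a new direction for each sample. Ye et al.\ distinguish their method from pointwise perturbation when discussing related work, but do not compare the two quantitatively. We ask: \emph{for which $r$ does the SABO objective control the SAM loss of the models it samples?}

For linear losses the answer is $r=\sqrt2\rho$. For convex losses the same radius is certified at the mean $\mu$, by Jensen's inequality. We show that the answer at sampled points is much smaller in high dimension, and we compute it. Our contributions are the following.
\begin{itemize}
\item We find the certified radius of SABO up to a factor $1+o(1)$ for all $\rho\ge1$ (Theorem~\ref{thm:diag}). The certificates are explicit in every dimension. The matching examples are random piecewise linear losses, which we control under all Gaussians in the KL ball simultaneously.
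\item We find the cost of the diagonal restriction for $1\le\rho=o(\sqrt d)$ (Theorem~\ref{thm:full}). It is at most of order $\sqrt{\log d}$.
\item We show that a random KL radius gives a polynomial improvement, and we find an asymptotically optimal distribution for it (Theorem~\ref{thm:rand}). A random radius also protects against non-Gaussian perturbations, which no fixed radius does (Proposition~\ref{prop:nong}).
\end{itemize}

\paragraph{Notation and Symbols.}
The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$. The vector $G$ has law $\gamma=\cN(0,I_d)$. The scalar $Z$ is standard normal, with density $\phi$ and upper tail $\bar\Phi$. Asymptotic statements refer to $d\to\infty$, with $\rho$ allowed to depend on $d$, and $a\simeq b$ means $a/b\to1$.

\section{Background}\label{sec:background}

\paragraph{Gaussian KL Balls.}
The substitution $x\mapsto\mu+\Sigma^{1/2}x$ preserves convexity and KL divergence, and for diagonal $\Sigma$ it preserves the diagonal Gaussians. We therefore take $p_\theta=\gamma$. If $S$ has eigenvalues $\lambda_i$, then
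\begin{equation}\label{eq:kl}
2\,\KL(\cN(m,S)\|\gamma)=\|m\|^2+\sum_i h(\lambda_i),\qquad h(\lambda)=\lambda-1-\log\lambda .
\end{equation}
Let $\sigma_j=\sigma_j(\rho)\ge1$ solve $j\,h(\sigma_j^2)=2\rho^2$. This is the largest factor by which the adversary can stretch $j$ directions at once. We only need $j=1$ and $j=d$. From the definition,
\begin{equation}\label{eq:sigma}
\sigma_d-1\simeq\frac{\rho}{\sqrt d}\ \text{ if }\rho=o(\sqrt d),\qquad
1+2\rho^2\le\sigma_1^2\le2+4\rho^2,\qquad
\sigma_1\simeq\sqrt2\rho\ \text{ if }\rho\to\infty .
\end{equation}

\paragraph{Probabilistic Tools.}
Besides Gaussian concentration and standard tail bounds \cite{blm,vershynin}, we use the following published results.
\begin{itemize}
\item[(T1)] For every distribution $Q$ there is a coupling in which $G+Y$ has law $Q$ and $\E\|Y\|^2\le2\,\KL(Q\|\gamma)$ \cite{talagrand}.
\item[(T2)] Let $W\ge0$ be a function of independent variables $u_1,\dots,u_n$, and let $W_j$ be a function of all of them except $u_j$. If $0\le W-W_j\le\delta$ and $\sum_j(W-W_j)\le W$, then $\Prob(W\ge\E W+s)\le\exp\big(-s^2/(\delta(2\E W+2s/3))\big)$ for $s>0$ \cite[Theorem 6.12]{blm}.
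\item[(T3)] If $f$ is convex, then $\Prob(f(G)\le\E f(G))\ge1/2$ \cite{kwapien}. The $s$-neighborhood of a set of Gaussian measure at least $1/2$ has measure at least $1-\bar\Phi(s)$ \cite[Chapter 10]{blm}.
\item[(T4)] If $X$ is a centered Gaussian vector, then $\Prob(\|v+X\|\le s)\le\Prob(\|X\|\le s)$ for all $v$ and $s$ \cite{anderson}.
\end{itemize}

\section{Methodology}\label{sec:method}

We define the certified radius in Section~\ref{sec:def} and derive certificates in Section~\ref{sec:cert}.

\subsection{The Certified Radius}\label{sec:def}

Let $\cS^\fl_\rho(F)$ be the supremum of $\E_qF$ over all Gaussians $q$ with $\KL(q\|\gamma)\le\rho^2$. Let $\cS^\dg_\rho(F)$ be the supremum over those with diagonal covariance; this is the SABO objective. Put $\cB_r(F)=\E\max_{\|y\|\le r}F(G+y)$. For convex $F$ these quantities are well defined in $(-\infty,\infty]$. For $\star\in\{\dg,\fl\}$, the \emph{certified radius} is
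\[
r_\star(d,\rho)=\sup\{r\ge0:\ \cB_r(F)\le\cS^\star_\rho(F)\text{ for all convex }F:\R^d\to\R\}.
\]
One can also draw the KL radius at random and constrain only the average budget:
\[
\bar\cS^\star_\rho(F)=\sup\{\E\,\cS^\star_R(F):\ R\ge0\text{ a random variable},\ \E R^2\le\rho^2\}.
\]
We write $\bar r_\star(d,\rho)$ for the certified radius of $\bar\cS_\rho^\star$.

Convexity is also assumed in the analysis of \cite{ye}, and it cannot simply be dropped. For $F(x)=\cos(\pi x_1/r)$ we have $\cB_r(F)=1>\cS^\fl_\rho(F)$ for all $r,\rho>0$, because the variance of $x_1$ is bounded below on the KL ball.

\subsection{Certificates from Splitting}\label{sec:cert}

For $0<t<1$, the point $G+y$ is a convex combination of $G/(1-t)$ and $y/t$. So for convex $F$,
\begin{equation}\label{eq:split}
F(G+y)\le(1-t)F\Big(\frac G{1-t}\Big)+tF\Big(\frac yt\Big),
\qquad
\cB_{tb}(F)\le(1-t)\,\E F\Big(\frac G{1-t}\Big)+t\max_{\|x\|\le b}F(x).
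\end{equation}
The dependence between the sample and its perturbation has disappeared. The first term is a dilation of $\gamma$. The second is controlled by a shift of $\gamma$, since Jensen's inequality gives
\begin{equation}\label{eq:jensen}
F(x)\le\E F(x+G)\le\cS^\dg_{\|x\|/\sqrt2}(F).
\end{equation}
Taking $t=1-1/\sigma_d$ and $b=\sqrt2\rho$ proves the first inequality in
\begin{equation}\label{eq:basic}
\sqrt2\rho\,(1-1/\sigma_d)\le r_\dg\le r_\fl\le\bar r_\fl\le\sqrt2\rho ,
\end{equation}
and the loss $F(x)=x_1$ proves the last.

When $t$ is small, the second term of \eqref{eq:split} has little weight. We can then let $b$ reach into the tails of the Gaussians in the KL ball, beyond their means. This gives the next certificate, which is proved in Appendix~\ref{app:cert}.

\begin{proposition}\label{prop:cert}
Let $\rho\ge1$, $z\ge0$ and $t_z=\big[(\sigma_d-1)^{-1}+10/\bar\Phi(z)\big]^{-1}$. Then
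\[
r_\dg(d,\rho)\ge t_z(\sqrt2\rho+z),\qquad r_\fl(d,\rho)\ge t_z\,\sigma_1z .
\]
\end{proposition}

\paragraph{A Random Radius.}
In \eqref{eq:split} the shift is needed only with weight $t$, so it suffices to pay for it with probability $t$. Let
\begin{equation}\label{eq:twopoint}
R^2=\begin{cases}\frac d2\,h\big((1-t)^{-2}\big)&\text{with probability }1-t,\\[2pt] r^2/(2t^2)&\text{with probability }t.\end{cases}
\end{equation}
By \eqref{eq:split} and \eqref{eq:jensen}, $\cB_r(F)\le\E\,\cS_R^\dg(F)$ for every convex $F$. The law of $R$ does not depend on $F$.

\section{Analysis}\label{sec:analysis}

These certificates use very few of the Gaussians available to the adversary. We now show that they are nevertheless asymptotically optimal. The proofs are in Appendix~\ref{app:proofs}.

\subsection{The Sharp Radius for a Fixed KL Ball}

\begin{theorem}\label{thm:diag}
As $d\to\infty$, uniformly over $\rho\ge1$,
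\[
r_\dg(d,\rho)\simeq\Big(1-\frac1{\sigma_d(\rho)}\Big)\Big(\sqrt2\rho+\sqrt{\log d}\Big).
\]
\end{theorem}

So the radius is $\rho\sqrt{\log d/d}$ for $\rho\ll\sqrt{\log d}$, and $\sqrt2\rho^2/\sqrt d$ for $\sqrt{\log d}\ll\rho\ll\sqrt d$. It approaches the linear value $\sqrt2\rho$ only when $\rho\gg\sqrt d$.

\begin{theorem}\label{thm:full}
If $1\le\rho=o(\sqrt d)$, then
\[
r_\fl(d,\rho)\simeq\sigma_1(\rho)\,\frac\rho{\sqrt d}\,\sqrt{\log\frac d{\rho^2}} .
\]
\end{theorem}

The ratio $r_\fl/r_\dg$ therefore tends to $\sigma_1(\rho)$ for fixed $\rho$, and is asymptotic to $\sqrt{\log(d/\rho^2)}$ for $\sqrt{\log d}\ll\rho\ll\sqrt d$. The proof shows that rank-one changes of the covariance account for the whole gain.

\subsection{The Sharp Radius for a Random KL Ball}

\begin{theorem}\label{thm:rand}
If $1\le\rho=o(\sqrt d)$, then
\[
\bar r_\dg(d,\rho)\simeq\bar r_\fl(d,\rho)\simeq\frac2{3^{3/4}}\,\frac{\rho^{3/2}}{d^{1/4}} .
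\]
This value is attained asymptotically by the law \eqref{eq:twopoint} with $t=\rho/\sqrt{3d}$.
\end{theorem}

This law spends one third of the budget on its usual radius and two thirds on its rare large radius. To leading order no other law does better, even one chosen with knowledge of $F$. Table~\ref{tab:budget} inverts the three theorems.

\begin{table}[h]
\centering
\caption{Smallest $\rho$, up to a factor $1+o(1)$, that certifies a fixed SAM radius $r>0$.}\label{tab:budget}
\begin{tabular}{ccc}
\toprule
Diagonal (SABO)&Full covariance&Random radius, either family\\
\midrule
$2^{-1/4}r^{1/2}\,d^{1/4}$&$r^{1/2}\,(d/\log d)^{1/4}$&$\sqrt3\,(r/2)^{2/3}\,d^{1/6}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The theorems are unchanged if the losses are required to be Lipschitz and piecewise linear, since all the matching examples are. For $\rho=O(\sqrt d)$ the examples are also even. The gap then occurs at a mean that minimizes both objectives for the given covariance.
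\end{remark}

\subsection{Individual Samples and Non-Gaussian Perturbations}

The certified radius also gives a guarantee for a single sampled model.

\begin{corollary}\label{cor:tail}
For convex $F$ and $0\le r<r_\star(d,\rho)$,
\[
\Prob\Big(\max_{\|y\|\le r}F(G+y)>\cS^\star_\rho(F)\Big)\le\bar\Phi\big(r_\star(d,\rho)-r\big).
\]
\end{corollary}

Finally, let $\mathcal K_\kappa(F)$ be the supremum of $\E_QF$ over \emph{all} distributions $Q$ with $\KL(Q\|\gamma)\le\kappa$.

\begin{proposition}\label{prop:nong}
(a) For every $d$ and all $\rho,\kappa>0$, some convex Lipschitz $F$ has $\mathcal K_\kappa(F)>\cS_\rho^\fl(F)$.

(b) Let $1\le\rho\le\sqrt d$. The inequality $\mathcal K_\kappa(F)\le\bar\cS^\dg_\rho(F)$ holds for all convex $F$ if $\kappa\le\rho^3/(8\sqrt d)$. It fails for a convex quadratic if $\kappa>25\rho^3/\sqrt d$.
\end{proposition}

\section{Related Works}

{\bf Sharpness of Points and of Distributions.}
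The objective \eqref{eq:outside} is due to Ye et al.~\cite{ye}; we use their definition and none of their theorems. Fisher SAM \cite{kim} also defines neighborhoods through KL divergence, but between predictive distributions. Nguyen et al.~\cite{nguyen} place the maximum inside the posterior expectation, as in \eqref{eq:inside}. The closest comparison theorem is that of M\"ollenhoff and Khan \cite{mk}, who obtain SAM from the Fenchel biconjugate of the expected negative loss. Their supremum over Gaussians has no KL constraint and reduces to a supremum over points. Wen et al.~\cite{wen} distinguish worst-direction from average-direction sharpness in the limit of small radius, and Schliserman et al.~\cite{svk} study flatness and generalization for convex losses. We know of no earlier bound, in either direction, on the radii of Section~\ref{sec:def}.

{\bf Gaussian Geometry of Convex Functions.}
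Inequality \eqref{eq:split} is the functional form of a familiar fact: if a convex set contains a centered ball, then its dilate contains a neighborhood of it. Relations of this type between dilation, in-radius and surface area are used in \cite{nazarov,dns}. Our examples borrow the random polytopes with which Nazarov \cite{nazarov} showed that convex sets can have Gaussian perimeter of order $d^{1/4}$. The additional difficulty here is that the adversary chooses its mean and covariance after seeing the polytope. Valettas \cite{valettas} characterizes when Gaussian concentration is tight for a convex function, with no restriction on the change of measure. In linear quadratic control, worst-case distributions in KL balls around Gaussians are themselves Gaussian \cite{taskesen}. Proposition~\ref{prop:nong}(a) shows that for general convex losses no enlargement of a fixed radius compensates for the Gaussian restriction.

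\section{Numerical Illustration}

We report no experiments, but \eqref{eq:basic} can be evaluated directly. The prompt tuning study in \cite{ye} searches over $\rho\in\{10,50,100,500\}$ with $d\le1000$. For $d=1000$, \eqref{eq:basic} places $r_\dg$ in $[3.5,\,14.2]$, $[45,\,71]$, $[112,\,142]$ and $[675,\,708]$, respectively. At these radii the exact objective certifies at least several standard deviations for convex losses. For any fixed $\rho$, by contrast, the certified radius tends to zero as $d$ grows.

\section{Conclusion}

We have determined how much SAM flatness the SABO objective guarantees at sampled models, and how much is gained from full covariances and from a random radius. The results concern the exact objective, and make no claim about the linearized Monte Carlo step that approximates it in \cite{ye}. When $\rho$ is proportional to $\sqrt d$, \eqref{eq:basic} gives the order of $r_\fl$ and $\bar r_\star$, but we have determined the constant only for $r_\dg$. We also do not know whether the tail bound of Corollary~\ref{cor:tail} is sharp at $r=0$.

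\appendix
\section*{Appendix}

\section{Additional Material for Section~\ref{sec:method}}\label{app:cert}

We first bound a convex function of one variable by its Gaussian averages.

\begin{lemma}\label{lem:1d}
Let $f:\R\to\R$ be convex with $\E f(Z)=0$. Let $a\ge\sqrt2$, $0\le m\le a$ and $0<\tau\le2a$. If $\E f(Z+a)$, $\E f(Z-a)$ and $\E f(m+\tau Z)$ are all at most $\Delta$, then $f(m+\tau z)\le10\Delta/\bar\Phi(z)$ for every $z\ge0$.
\end{lemma}

\begin{proof}
Let $L(s)=ks-D$ be a supporting line of $f$ at $0$, and put $g=f-L$. Then $g\ge0$, $g(0)=0$ and $\E g(Z)=D$. The functions $g(s)/s$ and $\phi(s-a)/\phi(s)$ are nondecreasing on $(0,\infty)$. Chebyshev's association inequality for the probability density $\sqrt{2\pi}\,s\phi(s)$ on $(0,\infty)$ gives
\[
\E g(Z+a)\ge\int_0^\infty g(s)\phi(s-a)\,ds\ge\sqrt{2\pi}\,\E(Z+a)_+\int_0^\infty g\phi\ \ge\ 3\int_0^\infty g\phi .
\]
Adding the reflected inequality yields $3D\le2\Delta+2D$, so $0\le D\le2\Delta$. Since $L(\pm a)\le\E f(Z\pm a)\le\Delta$, we get $|k|a\le3\Delta$. Hence $\E g(m+\tau Z)\le\Delta-L(m)\le6\Delta$. As $g$ is nonnegative and is nondecreasing on $[0,\infty)$, it follows that $g(m+\tau z)\le6\Delta/\bar\Phi(z)$. Finally, $L(m+\tau z)\le3\Delta(1+2z)\le4\Delta/\bar\Phi(z)$, because $\bar\Phi(z)\le\frac12e^{-z^2/2}$.
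\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
We may assume $\cS^\star_\rho(F)<\infty$. Put $J=\E F(G)$, $\Delta=\cS^\star_\rho(F)-J$ and $a=\sqrt2\rho$. Take $(m,\tau)=(a,1)$ in the diagonal case and $(m,\tau)=(0,\sigma_1)$ in the full case, and let $b=m+\tau z$. By \eqref{eq:sigma}, $\tau\le2a$.

For a unit vector $u$, let $G_\perp$ be the projection of $G$ onto $u^\perp$ and let $f(s)=\E F(su+G_\perp)-J$. This function is convex with $\E f(Z)=0$, so it is finite everywhere. The Gaussians $\cN(\pm au,I)$ and $\cN(mu,I+(\tau^2-1)uu^\top)$ lie in the relevant KL ball. By Jensen's inequality and Lemma~\ref{lem:1d}, $F(bu)-J\le f(b)\le10\Delta/\bar\Phi(z)$. By convexity, the same bound holds on the whole ball of radius $b$.

Let $t=t_z$. Then $1/(1-t)\le\sigma_d$, because $1/t\ge1+1/(\sigma_d-1)$. Convexity of $\lambda\mapsto\E F(\lambda G)$ on $[1,\sigma_d]$ gives
\[
\E F\Big(\frac G{1-t}\Big)\le J+\frac{t\Delta}{(1-t)(\sigma_d-1)}.
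\]
Now \eqref{eq:split} gives $\cB_{tb}(F)\le J+t\Delta\big[(\sigma_d-1)^{-1}+10/\bar\Phi(z)\big]=J+\Delta$.
\end{proof}

\section{Technical Lemmas}\label{app:lemmas}

The following lemmas are proved in Appendix~\ref{app:lemproofs}. Throughout, $\eta\in(0,1/10)$ is fixed and $\Gamma_q(F)=\E_qF-\E_\gamma F$ denotes the gain of the adversary.

\begin{lemma}\label{lem:gauss}
Let $q=\cN(m,S)$ and $k=\KL(q\|\gamma)$.
\begin{itemize}
\item[(a)] If $k\le\rho^2$, then $\|m\|^2\le2\rho^2$, $\|S\|_{\rm op}\le\sigma_1^2$, $\|m\|^2+\tr S\le d\sigma_d^2$ and $\|S-I\|_{\rm F}\le2\rho\sigma_1^2$.
\item[(b)] Let $S_0$ be $S$ with its eigenvalues capped at $1/\eta$, let $k_0=\KL(\cN(0,S_0)\|\gamma)$, and let $V$ have law $\cN(m,S-S_0)$. Then $\E\|V\|^2\le2(k-k_0)/(1-\eta)$.
\item[(c)] There is $c_\eta>0$, depending only on $\eta$, such that if $k\le c_\eta d$, then $\Prob\big(\|v+S^{1/2}G\|\le(1-2\eta)\sqrt d\big)\le e^{-c_\eta d}$ for all $v\in\R^d$.
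\end{itemize}
\end{lemma}

The main example is a polyhedral seminorm. Its slope is $1$ at every sample, but Gaussians see it as a multiple of the Euclidean norm unless they come close to one of its defining directions. Let $A$ be the set of unit vectors with $\|u\|_\infty\le4\sqrt{\log d/d}$, and for $q=\cN(m,S)$ put
\[
\ell_q=\max_{u\in A}\Big(|\ip um|+5\sqrt{u^\top Su\,\log d}\Big).
\]

\begin{lemma}\label{lem:norm}
Let $d$ be large and $d^{-1/2}\le\beta<1$. There are a finite nonempty set $U\subset A$ and a number $c\in[\beta,\beta+2\log d/(\beta d)]$ such that $F_\beta(x)=\max_{u\in U}|\ip ux|$ satisfies
\[
\Gamma_q(F_\beta)\le c\big(\E_q\|x\|-\sqrt d\big)+\E_q\big(\ell_q-\beta\|x\|\big)_++2/\sqrt d
\]
for every Gaussian $q$ with $\E_q\|x\|^2\le d^2$.
\end{lemma}

Since $U$ consists of unit vectors, $\cB_r(F_\beta)=\E_\gamma F_\beta+r$. Hence
\begin{equation}\label{eq:test}
r_\star\le\cS^\star_\rho(F_\beta)-\E_\gamma F_\beta,\qquad
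\bar r_\star\le\bar\cS^\star_\rho(F_\beta)-\E_\gamma F_\beta .
\end{equation}

\begin{lemma}\label{lem:spike}
Let $d\ge d_0(\eta)$, $\log d\le b<\sqrt d$ and $\beta=b/\sqrt d$. For every Gaussian $q$ with $\KL(q\|\gamma)\le c_\eta d$, and with $k_0,V$ as in Lemma~\ref{lem:gauss}(b),
\[
\Gamma_q(F_\beta)\le(1+\eta)\,b\Big(\sigma_d(\sqrt{k_0})-1+\frac{\E\|V\|^2}{2d}\Big)+\E\big(\|V\|-(1-3\eta)b\big)_++\frac3{\sqrt d}.
\]
\end{lemma}

For small $\rho$ the logarithmic terms in these lemmas affect the leading constant, so we use a second example.

\begin{lemma}\label{lem:small}
Let $1\le\rho\le\log^2d$. With $\tau_\dg=1$ and $\tau_\fl=\sigma_1$,
\[
r_\star(d,\rho)\le(1+o(1))\frac\rho{\sqrt d}\Big(\sqrt2\rho+(1+\eta)\tau_\star\sqrt{\log d}\Big).
\]
\end{lemma}

\section{Proofs of the Results in Section~\ref{sec:analysis}}\label{app:proofs}

It suffices to prove each asymptotic formula along an arbitrary sequence $\rho=\rho(d)$. By passing to subsequences, we may assume that the sequence stays in one of the cases considered. We let $d\to\infty$ and then $\eta\to0$.

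\subsection{Proof of Theorem~\ref{thm:diag}}

\emph{Lower bound.} For $\rho\ge\log^2d$, use \eqref{eq:basic}. For any $1\le\rho=o(\sqrt d)$, the choice $z=(1-\eta)\sqrt{\log(d/\rho^2)}$ gives
\begin{equation}\label{eq:tz}
1/\bar\Phi(z)=O(ze^{z^2/2})=o(\sqrt d/\rho),\qquad t_z\simeq\rho/\sqrt d\simeq1-1/\sigma_d .
\end{equation}
For $\rho\le\log^2d$ we have $\log(d/\rho^2)\simeq\log d$, so Proposition~\ref{prop:cert} gives the claim.

\emph{Upper bound.} The case $\rho\le\log^2d$ is Lemma~\ref{lem:small}. The case $\rho^2/d\to\infty$ follows from \eqref{eq:basic}, since then $\sigma_d\to\infty$. Two cases remain. In both, let $q=\cN(m,S)$ be diagonal with $\KL(q\|\gamma)\le\rho^2$. All estimates below are uniform in $q$. By Lemma~\ref{lem:gauss}(a),
\begin{equation}\label{eq:flat}
\E_q\|x\|^2\le d\sigma_d^2=O(d),\qquad u^\top Su\le\|u\|_\infty^2\tr S\le16\sigma_d^2\log d\quad(u\in A).
\end{equation}

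\emph{Case 1: $\log^2d\le\rho=o(\sqrt d)$.} Apply Lemma~\ref{lem:norm} with $\beta=b/\sqrt d$ and $b=\sqrt2\rho/(1-3\eta)$. Then $c\simeq\beta$, and \eqref{eq:flat} gives $\ell_q\le\sqrt2\rho+20\sigma_d\log d\le(1-2\eta)b$ for large $d$. By Lemma~\ref{lem:gauss}(c), $\E_q(\ell_q-\beta\|x\|)_+\le be^{-c_\eta d}$. Hence $\Gamma_q(F_\beta)\le(1+o(1))\,b\,(\sigma_d-1)$, and \eqref{eq:test} completes this case.

\emph{Case 2: $\rho^2/d\to\alpha\in(0,\infty)$.} Take $\beta=\sqrt2\rho/(\sigma_d\sqrt d)$. Since $\beta^2=h(\sigma_d^2)/\sigma_d^2$, it converges to a limit in $(0,1)$, and $c=\beta+o(1)$. Let $H=\{i:S_{ii}>d^{1/4}\}$, so that $|H|=O(d^{3/4})$. Write $m'$ and $x'$ for the restrictions to the complement of $H$. For $u\in A$ we have $\|u_H\|\le4\sqrt{|H|\log d/d}=o(1)$. Together with \eqref{eq:flat}, this gives $\ell_q\le\|m'\|+o(\sqrt d)$. By Lemma~\ref{lem:norm},
\[
\Gamma_q(F_\beta)\le\E_q\max(\|m'\|,\beta\|x\|)-\beta\sqrt d+o(\sqrt d).
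\]
The variance of $\|x'\|^2$ is at most $2d^{3/2}+4d^{1/4}\|m\|^2=o(d^2)$. Therefore
\begin{align*}
\E_q\max(\|m'\|^2,\beta^2\|x\|^2)
&\le\beta^2\E_q\|x_H\|^2+\max\big(\|m'\|^2,\ \beta^2\E_q\|x'\|^2\big)+o(d)\\
&\le\max\Big(\|m\|^2+\sum_{i\in H}S_{ii},\ \beta^2d\sigma_d^2\Big)+o(d)\le2\rho^2+o(d).
\end{align*}
The last step uses \eqref{eq:kl} and $S_{ii}\le(1+o(1))h(S_{ii})$ on $H$. By Cauchy--Schwarz, $\Gamma_q(F_\beta)\le\sqrt2\rho(1-1/\sigma_d)+o(\sqrt d)$, and \eqref{eq:test} applies. \qed

\subsection{Proof of Theorem~\ref{thm:full}}

The lower bound follows from Proposition~\ref{prop:cert} and \eqref{eq:tz}. For $\rho\le\log^2d$ the upper bound follows from Lemma~\ref{lem:small}, because $\sqrt2\rho\le\sigma_1=o(\sigma_1\sqrt{\log d})$.

For $\log^2d\le\rho=o(\sqrt d)$, put
\[
\nu=\frac{\sqrt2\rho}{\sqrt{1-\eta}},\qquad z=\sqrt{\log\frac d{\rho^2}}\to\infty,\qquad b=\frac{\nu(1+z)}{1-3\eta}.
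\]
Then $\log d\le b=o(\sqrt d)$, so Lemma~\ref{lem:spike} applies to every $q$ in the KL ball. We have $k_0\le\rho^2$ and $\E\|V\|^2\le\nu^2$. In particular, $\|V\|$ is a $\nu$-Lipschitz function of a standard Gaussian vector and has mean at most $\nu$. Gaussian concentration gives
\[
\E\big(\|V\|-\nu(1+z)\big)_+\le\nu\int_z^\infty e^{-s^2/2}ds\le\frac{\nu\rho}{z\sqrt d}=o\Big(\frac{b\rho}{\sqrt d}\Big).
\]
Also $\nu^2/d=o(\rho/\sqrt d)$. Hence $\Gamma_q(F_\beta)\le(1+o(1))\,b\rho/\sqrt d$. We conclude by \eqref{eq:test} and $\sigma_1\simeq\sqrt2\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:rand}}

In \eqref{eq:twopoint} take $t=\rho/\sqrt{3d}\to0$. Then $\E R^2=(1+o(1))\rho^2/3+r^2/(2t)$. Solving $\E R^2=\rho^2$ gives $r^2\simeq4t\rho^2/3=4\cdot3^{-3/2}\rho^3/\sqrt d$. This is the lower bound on $\bar r_\dg$.

It remains to bound $\bar r_\fl$ from above. Let $b=(\rho^2d/3)^{1/4}$ and $\beta=b/\sqrt d$, so that $\log d\le b=o(\sqrt d)$. We claim that for large $d$ every Gaussian $q$, with $k=\KL(q\|\gamma)$, satisfies
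\begin{equation}\label{eq:affine}
\Gamma_q(F_\beta)\le(1+O(\eta))\Big(\frac k{2b}+\frac{b^3}{2d}\Big)+\frac3{\sqrt d}.
\end{equation}
If $k>8b^2$, then (T1) gives $\Gamma_q(F_\beta)\le\sqrt{2k}\le k/(2b)$, because $F_\beta$ is $1$-Lipschitz. If $k\le8b^2=o(d)$, apply Lemma~\ref{lem:spike} and use
\[
\sigma_d(\sqrt{k_0})-1\le(1+\eta)\sqrt{k_0/d},\qquad (s-s_0)_+\le\frac{s^2}{4s_0},\qquad \frac bd=o\Big(\frac1b\Big).
\]
With Lemma~\ref{lem:gauss}(b) this gives
\[
\Gamma_q(F_\beta)\le(1+O(\eta))\Big(b\sqrt{k_0/d}+\frac{k-k_0}{2b}\Big)+\frac3{\sqrt d}.
\]
Since $b\sqrt{k_0/d}\le k_0/(2b)+b^3/(2d)$, the claim follows.

The right side of \eqref{eq:affine} is affine and increasing in $k$. So it bounds $\bar\cS^\fl_\rho(F_\beta)-\E_\gamma F_\beta$ when $k$ is replaced by $\rho^2$. Finally,
\[
\frac{\rho^2}{2b}+\frac{b^3}{2d}=\frac{2\rho^2}{3b}=2\cdot3^{-3/4}\rho^{3/2}d^{-1/4},
\]
and $3/\sqrt d$ is of smaller order. We conclude by \eqref{eq:test}. \qed

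\subsection{Proof of Corollary~\ref{cor:tail}}

Let $r<s<r_\star$. The function $f(x)=\max_{\|y\|\le s}F(x+y)$ is convex with $\E f(G)\le\cS^\star_\rho(F)$. By (T3), the set $K=\{f\le\cS^\star_\rho(F)\}$ has measure at least $1/2$, and its $(s-r)$-neighborhood has measure at least $1-\bar\Phi(s-r)$. Every $x$ in this neighborhood satisfies $\max_{\|y\|\le r}F(x+y)\le\cS_\rho^\star(F)$. Let $s\uparrow r_\star$. \qed

\subsection{Proof of Proposition~\ref{prop:nong}}

(a) Let $F(x)=(x_1-b)_+$ with $b$ large, and let $Q=(1-w)\gamma+w\,\cN(2be_1,I)$ with $w=\kappa/(2b^2)$. Convexity of KL divergence gives $\KL(Q\|\gamma)\le\kappa$, and $\E_QF\ge wb=\kappa/(2b)$. On the other hand, $\cS^\fl_\rho(F)\le\E(\sqrt2\rho+\sigma_1|Z|-b)_+=o(1/b)$ as $b\to\infty$.

(b) We use $(\sigma-1)^2\le h(\sigma^2)\le2(\sigma-1)^2$ for $\sigma\ge1$. Let $t=\rho/(4\sqrt d)$. Given $Q$ with $\KL(Q\|\gamma)\le\kappa\le t\rho^2/2$, take $Y$ from (T1). Define $R$ by \eqref{eq:twopoint}, with an independent coin and with $\|Y\|$ in place of $r$. By \eqref{eq:split} and \eqref{eq:jensen}, $\E_QF\le\E\,\cS_R^\dg(F)$, while $\E R^2\le2dt^2+\kappa/t\le\rho^2$.

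For the converse, let $n=\lceil\rho\sqrt d\,\rceil\le d$. By the Schur--Horn theorem there is an orthogonal projection $P$ of rank $n$ whose diagonal entries all equal $n/d$. Let $F(x)=\|Px\|^2$. A diagonal Gaussian with divergence $k$ gains
\[
\|Pm\|^2+n\Big(\frac{\tr S}d-1\Big)\le2k+n\big(\sigma_d(\sqrt k)^2-1\big)\le4k+3n\sqrt{k/d}.
\]
By concavity in $k$ and $n\le2\rho\sqrt d$, we get $\bar\cS^\dg_\rho(F)-\E_\gamma F\le10\rho^2$. The distribution $\cN(0,I+2\sqrt{\kappa/n}\,P)$ has divergence at most $\kappa$ and gains $2\sqrt{\kappa n}$. This exceeds $10\rho^2$ when $\kappa>25\rho^3/\sqrt d$. \qed

\section{Proofs of the Technical Lemmas}\label{app:lemproofs}

\subsection{Proof of Lemma~\ref{lem:gauss}}

(a) The first two bounds are immediate from \eqref{eq:kl}. Let $v=(\|m\|^2+\tr S)/d$. The AM--GM inequality gives $\log\det S\le d\log v$, so $2k\ge d\,h(v)$, which proves the third. For the fourth, $h''\ge\sigma_1^{-4}$ on $(0,\sigma_1^2]$, so $h(\lambda)\ge(\lambda-1)^2/(2\sigma_1^4)$ there.

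(b) This follows from \eqref{eq:kl} and $h'\ge1-\eta$ on $[1/\eta,\infty)$.

(c) If $c_\eta$ is small, at most $2k/h(1-\eta)\le\eta d$ eigenvalues of $S$ are below $1-\eta$. By (T4), the probability is at most $\Prob\big((1-\eta)\chi^2_n\le(1-2\eta)^2d\big)$ with $n=\lceil(1-\eta)d\rceil$. Since $(1-2\eta)^2<(1-\eta)^2$, the Chernoff bound for $\chi^2_n$ gives the claim after decreasing $c_\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:norm}}

\emph{Construction.} Let $p(s)=\Prob(|\ip u{e_1}|\ge s)$ for $u$ uniform on the sphere. Draw $n=\lfloor d/p(\beta)\rfloor$ independent uniform unit vectors $u_1,\dots,u_n$, and let $U$ consist of those that lie in $A$. Put $F(x)=\max_{u\in U}|\ip ux|$, with $\max\emptyset=0$. The cap bound $p(s)\le2e^{-ds^2/2}$ gives $\Prob(u_j\notin A)\le2d^{-7}$.

Let $M=\max_{j\le n}|\ip{u_j}{e_1}|$ and $c=\E\max(M,\beta)\in[\beta,1]$. A coordinate of $u$ has density proportional to $(1-t^2)^{(d-3)/2}$, and $1-(t+s)^2\le(1-t^2)e^{-2\beta s}$ for $\beta\le t\le1$ and $s\ge0$. Hence $p(\beta+s)\le p(\beta)e^{-(d-3)\beta s}$, and
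\[
c-\beta\le\int_0^\infty\min\big(1,\,de^{-(d-3)\beta s}\big)ds=\frac{1+\log d}{(d-3)\beta}\le\frac{2\log d}{\beta d}.
\]
Also $\Prob(M<\beta)\le e^{-np(\beta)}\le e^{1-d}$, so $\E M\ge c-e^{1-d}$.

\emph{One Gaussian.} Fix $q$ with $\E_q\|x\|^2\le d^2$. Let $W=\E_q(F-\ell_q)_+\le d$, viewed as a function of $u_1,\dots,u_n$. Let $W_j$ be the same quantity with $u_j$ deleted. For each $x$, at most one single deletion changes $F(x)$, so $\sum_j(W-W_j)\le W$. By the definition of $\ell_q$,
\[
0\le W-W_j\le\max_{u\in A}\E_q\big(|\ip ux|-\ell_q\big)_+\le d\,\E\big(|Z|-5\sqrt{\log d}\big)_+\le d^{-11}.
\]
By (T2), $\Prob(W\ge\E W+d^{-2})\le e^{-d^6/3}$. For fixed $x$, the variable $\max_{j\le n}|\ip{u_j}x|$ is at least $F(x)$ and has the law of $M\|x\|$. Taking $M$ independent of $x$, we get
\[
\ell_q+\E W\le\E\max(\ell_q,M\|x\|)\le c\,\E_q\|x\|+\E_q(\ell_q-\beta\|x\|)_+=:\Lambda_q .
\]
Since $\E_qF\le\ell_q+W$, we have $\E_qF\le\Lambda_q+d^{-2}$ with probability at least $1-e^{-d^6/3}$.

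\emph{All Gaussians.} Write $q$ as the law of $m+BG$, where $(m,B)$ lies in the Euclidean ball of radius $d$ in $\R^{d+d^2}$. Both $\E_qF$ and $\Lambda_q$ are $O(\sqrt{\log d})$-Lipschitz in $(m,B)$. The ball has a $d^{-3}$-net with at most $(3d^4)^{d+d^2}$ points. A union bound gives an event $\mathcal E$ of probability at least $1-e^{-d}$ on which
\begin{equation}\label{eq:unif}
\E_qF\le\Lambda_q+2d^{-2}\quad\text{for all such }q.
\end{equation}

\emph{The reference Gaussian.} Draw $G$ independently of the $u_j$. By rotation invariance, the $u_j$ that maximizes $|\ip{u_j}G|$ is uniform on the sphere and independent of $\|G\|$. It is discarded with probability at most $2d^{-7}$. Hence $\E[\E_\gamma F]\ge(\E M-2d^{-7})\,\E\|G\|$. Since $0\le\E_\gamma F\le\sqrt d$ always, some outcome in $\mathcal E$ satisfies
\[
\E_\gamma F\ge c\,\E\|G\|-d^{-2}\ge c\sqrt d-d^{-1/2}-d^{-2},
\]
where we used $\E\|G\|\ge\sqrt{d-1}$. The right side is positive, so $U\neq\emptyset$. Subtracting this from \eqref{eq:unif} proves the lemma. \qed

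\subsection{Proof of Lemma~\ref{lem:spike}}

Write $q$ as the law of $V+X$, where $X$ has law $\cN(0,S_0)$ and is independent of $V$. Let $\bar V$ be the projection of $V$ onto the centered ball of radius $(1-3\eta)b$. Since $F_\beta$ is $1$-Lipschitz, replacing $V$ by $\bar V$ changes $\E F_\beta(V+X)$ by at most $\E(\|V\|-(1-3\eta)b)_+$.

Condition on $V$ and apply Lemma~\ref{lem:norm} to $q'=\cN(\bar V,S_0)$. For large $d$, its second moment is at most $d+d/\eta\le d^2$, and
\[
\ell_{q'}\le(1-3\eta)b+5\sqrt{(\log d)/\eta}\le(1-2\eta)b .
\]
Lemma~\ref{lem:gauss}(c), applied to $\cN(0,S_0)$, gives $\E_{q'}(\ell_{q'}-\beta\|x\|)_+\le be^{-c_\eta d}\le d^{-1/2}$. Now average over $V$. By Lemma~\ref{lem:gauss}(a),
\[
\E\|\bar V+X\|\le\sqrt{\E\|V\|^2+d\,\sigma_d(\sqrt{k_0})^2}\le\sqrt d\,\Big(\sigma_d(\sqrt{k_0})+\frac{\E\|V\|^2}{2d}\Big).
\]
Finally, $c\sqrt d\le b+2(\log d)/b\le(1+\eta)b$. \qed

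\subsection{Proof of Lemma~\ref{lem:small}}

In this proof $\tilde O$ hides powers of $\log d$, and all estimates are uniform in $q$.

\emph{Construction.} Write $\tau=\tau_\star$ and set
\[
b=\sqrt2\rho+(1+\eta)\tau\sqrt{\log d}=\tilde O(1),\qquad n=\Big\lceil\frac1{b\,\phi(b)}\Big\rceil,\qquad\varepsilon=\frac{3b}{\sqrt d}.
\]
Then $n\phi(b)\simeq1/b$, and $d^{(1/2+\eta)\tau^2}\le n\le e^{b^2/2}$ for large $d$. Draw $u_1,\dots,u_n$ independently and uniformly from $\{\pm d^{-1/2}\}^d$, and let $T=\frac1n\sum_ju_ju_j^\top$. With positive probability,
\begin{equation}\label{eq:frame}
|\ip{u_i}{u_j}|\le\varepsilon\ \ (i\ne j),\qquad\|T-I/d\|_{\rm F}\le\frac2{\sqrt n},\qquad\|T\|_{\rm op}\le C\Big(\frac1n+\frac1d\Big),
\end{equation}
where $C$ is an absolute constant. Indeed, the first property fails with probability at most $2n^2e^{-9b^2/2}=o(1)$, by Hoeffding's inequality. The second fails with probability at most $1/4$, because $\E\|T-I/d\|_{\rm F}^2\le1/n$. The third holds with probability $1-o(1)$, because a random $n\times d$ sign matrix has norm $O(\sqrt n+\sqrt d)$ with that probability \cite[Theorem 4.4.5]{vershynin}. Fix such vectors and define
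\[
F(x)=\sum_{j=1}^n\big(|\ip{u_j}x|-b\big)_+ .
\]

\emph{The pointwise adversary.} Let $N$ count the indices with $|\ip{u_j}G|>b$. Then $\E N=2n\bar\Phi(b)\simeq2/b^2$. If two indices $i\ne j$ are both counted, then one of the four variables $\ip{\pm u_i\pm u_j}G$ exceeds $2b$. This has probability at most $4\bar\Phi\big(b\sqrt{2/(1+\varepsilon)}\big)=O(\phi(b)^2/b)$, since $\varepsilon b^2\to0$. Thus $\E N(N-1)=O(b^{-3})$, and
\[
\Prob(N=1)\ge\E N-\E N(N-1)\simeq2/b^2 .
\]
When $N=1$, a step of length $r$ along the active direction raises $F$ by at least $r$. Hence
\begin{equation}\label{eq:samgain}
\cB_r(F)-\E_\gamma F\ge(2-o(1))\,r/b^2 .
\end{equation}

\emph{The Gaussian adversary.} Let $q=\cN(m,S)$ lie in the relevant KL ball. By Lemma~\ref{lem:gauss}(a), $\|m\|$ and $\|S-I\|_{\rm F}$ are $\tilde O(1)$. Put $s_j=\ip{u_j}m$, $v_j=u_j^\top Su_j$ and $\Psi(s,v)=\E(|s+\sqrt vZ|-b)_+$. Then $\E_qF=\sum_j\Psi(s_j,v_j)$ and
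\[
\partial_s^2\Psi=2\,\partial_v\Psi=\frac1{\sqrt v}\Big[\phi\Big(\frac{b-s}{\sqrt v}\Big)+\phi\Big(\frac{b+s}{\sqrt v}\Big)\Big].
\]
So $\partial_v\Psi(0,1)=\phi(b)$, while $\partial_s\Psi(0,1)=0$ by symmetry. On the square $|s|,|v-1|\le b^{-2}$, all second derivatives of $\Psi$ are $O(b^2\phi(b))$. If $(s_j,v_j)$ lies in this square, then
\begin{equation}\label{eq:taylor}
\Psi(s_j,v_j)-\Psi(0,1)-\phi(b)(v_j-1)\le O(b^2\phi(b))\,\big(s_j^2+(v_j-1)^2\big).
\end{equation}

Call the other indices exceptional. Take any set $E$ of at most $1/\varepsilon$ exceptional indices. By \eqref{eq:frame}, the Gram matrices of $(u_j)_{j\in E}$ and of $(u_ju_j^\top)_{j\in E}$ have norm at most $2$. Hence
\[
|E|\,b^{-4}\le\sum_{j\in E}\big(s_j^2+(v_j-1)^2\big)\le2\|m\|^2+2\|S-I\|_{\rm F}^2=\tilde O(1).
\]
Since $1/\varepsilon$ exceeds every power of $\log d$, there are only $\tilde O(1)$ exceptional indices in total.

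Every index has $|s_j|\le\sqrt2\rho$ and $v_j\le w^2$. Here $w=\sigma_1$ in the full case, and $w=\sigma_d$ in the diagonal case, where $v_j=\tr S/d$. In both cases $w\simeq\tau$, so for large $d$,
\[
\Psi(s_j,v_j)\le\E\big(w|Z|-(1+\eta)\tau\sqrt{\log d}\big)_+\le w\,d^{-(1+\eta)^2\tau^2/(2w^2)}\le d^{-1/2-\eta}.
\]
For an exceptional index, the left side of \eqref{eq:taylor} is therefore at most $d^{-1/2-\eta}+\phi(b)\le2d^{-1/2-\eta}$.

It remains to sum over $j$. By \eqref{eq:frame}, and because the Gram matrix of all the $u_ju_j^\top$ has norm at most $1+n\varepsilon^2$,
\[
\frac1n\sum_j\big(s_j^2+(v_j-1)^2\big)\le\|T\|_{\rm op}\|m\|^2+\Big(\frac1n+\varepsilon^2\Big)\|S-I\|_{\rm F}^2=\tilde O(d^{-1/2-\eta}).
\]
For the linear terms,
\[
\frac1n\sum_j(v_j-1)=\frac{\tr S}d-1+\ip{T-I/d}{S-I}.
\]
The inner product vanishes in the diagonal case, because $T-I/d$ has zero diagonal. In the full case it is $\tilde O(n^{-1/2})=\tilde O(d^{-3/4})$, because $\tau^2=\sigma_1^2\ge3$. Altogether,
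\[
\Gamma_q(F)\le n\phi(b)\,(\sigma_d^2-1)+\tilde O(d^{-1/2-\eta})=(2+o(1))\frac\rho{b\sqrt d}.
\]
Comparing with \eqref{eq:samgain}, the inequality $\cB_r(F)\le\cS^\star_\rho(F)$ forces $r\le(1+o(1))\,b\rho/\sqrt d$. \qed

\end{document}
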